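\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ray}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{center}
\Large\textbf{Restricted isometry variables of Gaussian matrices\\ obey the i.i.d.\ law up to sparsity $n^{1/9}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
James and Lee compute the distribution of the restricted isometry random variables (RIVs) of an $m\times n$ Gaussian matrix by treating $\binom ns$ dependent Rayleigh quotients as independent. For indicator test vectors, real, complex or quaternion entries, and $m\gg s\ln^3n$, we prove that their law is asymptotically exact if and only if $s=o(n^{1/9}\ln^{4/9}n)$. We also find the limit law at the threshold, the size of the error above it, and the critical exponent when $m$ is of order $s\ln(n/s)$.
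\end{abstract}

\section{Introduction}

The restricted isometry property of Cand\`es and Tao \cite{CT}, a standard sufficient condition for sparse recovery, requires the Rayleigh quotient $\Ray(x)=\|\Phi x\|^2/\|x\|^2$ to be close to $1$ on all sparse vectors. A weaker requirement tests only one vector on each support.

\begin{definition}
Let $\K\in\{\R,\mathbb C,\mathbb H\}$ and $\Phi\in\K^{m\times n}$. The right ($\sigma=+1$) and left ($\sigma=-1$) restricted isometry constant (RIC) and restricted isometry random variable (RIV) are
$$\delta_s^\sigma=\max_{x\ne0\ s\text{-sparse}}\sigma(\Ray(x)-1),\qquad
\Delta_s^\sigma=\max_{\#S=s}\sigma(\Ray(\mathbf 1_S)-1),$$
where $\mathbf 1_S$ is the indicator vector of $S\subset\{1,\dots,n\}$. We put $\delta_s=\max(\delta_s^+,\delta_s^-)$.
\end{definition}

RIVs were introduced by James and Lee \cite{JL}, who leave the test vectors unspecified; we make the simplest choice. For Gaussian $\Phi$ they replace the $N=\binom ns$ quotients by independent copies and obtain the distribution function
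\begin{equation}\label{iid}
F(u)=\Prob\big(\sigma(\Ray(\mathbf 1_S)-1)\le u\big)^N .
\end{equation}
In their article on quaternion Gaussian matrices, Bade\'nska and B{\l}aszczyk \cite{BB} raise two objections. Quotients with intersecting supports are dependent, so \eqref{iid} is not justified. Moreover, a RIV bounds the corresponding RIC only from below.

This suggests a question which, as far as we know, has not been asked: \emph{for which sparsities is \eqref{iid} nevertheless the correct limit law?} Royen's inequality \cite{Roy} gives $\Prob(\Delta_s^+\le u)\ge F(u)$, but does not say when the two sides are close.

We show that there is a sharp transition. If $s=n^{\alpha+o(1)}$, the Kolmogorov distance between the true law and \eqref{iid} tends to $0$ for $\alpha<\alpha_*$ and to $1$ for $\alpha>\alpha_*$ (Theorem~\ref{main}). The exponent $\alpha_*$ is explicit, and it equals $1/9$ whenever $m\gg\ln N$. For $m\gg s\ln^3n$ we also describe the critical window (Corollary~\ref{window}). Above the transition we determine the exponent of the error (Theorem~\ref{shift}): for $m\gg\ln N$ and $1/9<\alpha<1$, formula \eqref{iid} overestimates the RIV by the relative amount $(s/n)^{1/8+o(1)}$. The transition occurs when an unusually good support can typically be improved by exchanging its weakest column for the best unused one. From then on, good supports come in clusters.

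The closest distributional result known to us is due to Bhamidi, Dey and Nobel \cite{BDN}. They proved the analogue of \eqref{iid} for the largest average of an $s\times s$ submatrix of an i.i.d.\ Gaussian matrix, for $s$ up to order $\ln n/\ln\ln n$. For polynomial sizes, Gamarnik and Zadik \cite{GZ} bounded the error of the first moment prediction for the densest subgraph of a random graph when $\alpha<1/2$, and El~Cheairi and Gamarnik \cite{EG} found the leading term for all $\alpha<1$. Those estimates give neither a limit law nor the exact order of the error. For the RICs, see the upper bounds in \cite{BT} and the asymptotics for fixed or slowly growing $s$ in \cite{CJL,DJPY}.

We use several known ideas. The truncation on all subsets of a support follows \cite{BBSV,GZ}. Counting one representative of each cluster and size-biasing the count are standard in Poisson approximation \cite{BHJ}, and clusters created by single exchanges appear for independent sets in \cite{BH}. Amplifying a small probability by concentration goes back to Frieze \cite{Fr}.

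Section 2 reduces the three fields to a single real model. Section 3 introduces the parameters and proves two tail estimates. The main results are in Section 4. In Section 5 we turn to the second objection of \cite{BB} and measure the distance between RIVs and RICs. We end with some open questions.

\section{Quaternions}

Let $\mathbb H$ be the algebra of quaternions $a+b\mathbf i+c\mathbf j+e\mathbf k$ with the Euclidean modulus, and let $\beta\in\{1,2,4\}$ be the real dimension of $\K$. Put
$$d=\beta m,\qquad M=d/2 .$$
Listing real components identifies $\K^m$ with $\R^d$. This preserves the norm $\|\cdot\|$ and real linear combinations. We write $y\cdot z$ for the inner product of $\R^d$.

We call $\Phi$ \emph{Gaussian} if all real components of its entries are independent $\mathcal N(0,1/d)$ variables, which for $\K=\mathbb H$ is the ensemble of \cite{BB}. Its columns $\phi_1,\dots,\phi_n$ are independent $\mathcal N(0,\Id/d)$ vectors, so the field affects the RIVs only through $d$. Multiplying a column on the right by a unit scalar preserves its law. Hence $\mathbf 1_S$ may be replaced by the restriction to $S$ of any fixed vector with unimodular coordinates.

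\section{Gaussian random matrices}

From now on $\Phi$ is Gaussian. For each $x\ne0$, the quotient $\Ray(x)$ has the Gamma distribution with shape $M$ and rate $M$; see \cite[Lemma 3.1]{BB} for quaternions. We use the standard bounds (cf.\ \cite[Lemma 1]{LM})
\begin{equation}\label{tails}
\Prob\big(|g\cdot v|>\sqrt{2t/d}\big)\le2e^{-t},\qquad
\Prob\big(\big|\|g\|^2-1\big|>4\sqrt{t/d}\big)\le2e^{-t},
\end{equation}
for $g\sim\mathcal N(0,\Id/d)$, $\|v\|=1$ and $0<t\le d$.

Throughout, $n\to\infty$, and $s,m$ depend on $n$ so that
\begin{equation}\label{regime}
1\le s\le \frac n2,\qquad \frac{\ln s}{\ln n}\to\alpha\in[0,1],\qquad \frac{\ln N}{M}\to\tau\in\Big[0,\frac12\Big].
\end{equation}
For quaternions this allows all $m\ge\ln N$, which includes the range of \cite[Theorem 4.2]{BB}. The letters $c,C$ denote positive constants depending at most on $\alpha$. The symbol $\asymp$ means equality up to such constants, and w.h.p.\ means with probability tending to $1$. Inequalities are asserted for large $n$.

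Fix $\sigma$ and write $\Delta=\Delta_s^\sigma$. A \emph{support} is a set of exactly $s$ indices. For any index set $A$ and any support $S$ put
$$y_A=\frac1{\sqrt s}\sum_{i\in A}\phi_i,\qquad X_S=\sigma(\|y_S\|^2-1),\qquad p(u)=\Prob(X_S>u),\qquad \mu(u)=Np(u).$$
Thus $\Delta=\max_SX_S$ and $F=(1-p)^N$. Let $\ell=s^{-1}\ln N$. Then $\ln(n/s)\le\ell\le\ln(en/s)$, so $\ell=(1-\alpha+o(1))\ln n$. Define
$$J(u)=\sigma u-\ln(1+\sigma u),\qquad \Lambda(u)=\ln N-MJ(u),$$
and let $u_0>0$ solve $\Lambda(u_0)=0$. Then $u_0\to u_\infty\ge0$, where $J(u_\infty)=\tau$. The critical exponent is
\begin{equation}\label{crit}
\alpha_*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad\text{where}\quad
\kappa=\frac{u_\infty J'(u_\infty)}{J(u_\infty)},
\end{equation}
with the limiting value $\kappa=2$ when $\tau=0$. Some rounded values are:
\begin{center}
\begin{tabular}{l|ccc}
$u_\infty$ & $0$ & $0.25$ & $0.5$\\ \hline
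$\alpha_*$ for the right RIV & $1/9$ & $0.091$ & $0.076$\\
$\alpha_*$ for the left RIV & $1/9$ & $0.142$ & $0.196$
\end{tabular}
\end{center}

Since $J'(u)=u/(1+\sigma u)$, we have
$$\frac1\kappa=\int_0^1\frac{t(1+\sigma u_\infty)}{1+\sigma tu_\infty}\,dt .$$
For $\sigma=1$ this gives $1<\kappa\le2$. For $\sigma=-1$ it shows that $\kappa$ increases with $u_\infty$. In that case $J(0.7)>1/2$, so $u_\infty<0.7$ and $2\le\kappa<3.3$. For both signs, therefore,
\begin{equation}\label{third}
0<\alpha_*<1/3 .
\end{equation}
Moreover $1+\sigma u\asymp1$ and $J''(u)\asymp1$ on $[0,1.2u_0]$. Consequently
\begin{equation}\label{scale}
Mu_0^2\asymp\ln N=s\ell,\qquad \Lambda(u)\asymp(1-u/u_0)\ln N\quad\text{for } u\in[0.9u_0,1.1u_0],
\end{equation}
where the two sides of the last relation have the same sign.

\begin{lemma}\label{tail}
Uniformly in $u\in[0.9u_0,1.1u_0]$ and $t\ge0$,
$$\mu(u)\asymp\frac{e^{\Lambda(u)}}{\sqrt{\ln N}},\qquad p(u+t)\le p(u)\,e^{-cMu_0t}.$$
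\end{lemma}

\begin{proof}
The density of $X_S$ is $f(x)=c_M(1+\sigma x)^{-1}e^{-MJ(x)}$, where $c_M=M^Me^{-M}/\Gamma(M)\asymp\sqrt M$. It is log-concave, and
$$-(\ln f)'(x)=\frac{Mx+\sigma}{1+\sigma x}.$$
By \eqref{scale}, this is of order $Mu_0$ on $[u,u+1/(Mu_0)]$. By log-concavity it is at least $cMu_0$ for all $x\ge u$. Hence $f(x+t)\le f(x)e^{-cMu_0t}$ for $x\ge u$, and $p(u)\asymp f(u)/(Mu_0)$. Both claims follow.
\end{proof}

Next we bound the same tail when some of the columns are known.

\begin{lemma}\label{cond}
Let $T$ be a support and let $A\subset T$ have $qs$ elements, $0<q<1$. For $u\in[0.9u_0,u_0]$,
$$\Prob(X_T>u\mid y_A)\le\frac{C\,p(u)}{1-q}\,e^{MJ(qu)+U_A},\qquad\text{where}\quad
U_A=\sigma Mu\Big(\frac{\|y_A\|^2}{1+\sigma qu}-q\Big).$$
\end{lemma}

\begin{proof}
Given $y_A$, we have $y_T=y_A+\sqrt{1-q}\,g$ with $g\sim\mathcal N(0,\Id/d)$. Put
$$\theta=\frac{\sigma u}{1+\sigma u},\qquad w=1-\theta(1-q)=\frac{1+\sigma qu}{1+\sigma u}\asymp1.$$
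Gaussian integration gives $\E e^{M\theta\|y_T\|^2}=w^{-M}\exp(M\theta\|y_A\|^2/w)$. Equivalently,
$$Z:=\E e^{M|\theta|(X_T-u)}=\exp\big(-MJ(u)+MJ(qu)+U_A\big).$$
Tilt the law by the factor $e^{M|\theta|(X_T-u)}/Z$. Under the new law $y_T$ is Gaussian with covariance $\frac{1-q}{wd}\Id$. So $\|y_T\|^2$ is the sum of $\frac{1-q}{wd}\chi^2_{d-1}$ and an independent variable, and its density is at most $C\sqrt d/(1-q)$. Undoing the tilt,
$$\Prob(X_T>u\mid y_A)\le Z\,\frac{C\sqrt d}{1-q}\int_0^\infty e^{-M|\theta|x}\,dx\le\frac{CZ}{(1-q)\sqrt{\ln N}} .$$
Lemma~\ref{tail} completes the proof.
\end{proof}

\section{Distribution of the RIVs}

Fix $S=\{1,\dots,s\}$. Let $\Prob_u$ and $\E_u$ denote probability and expectation conditioned on $X_S>u$. This conditioning does not affect the columns outside $S$. The \emph{distance} between supports $T$ and $T'$ is $\#(T\setminus T')$. For a small fixed $\eps>0$ put
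$$k_0=sn^{-\eps}.$$
We first treat the supports that meet $S$ but are far from it.

\begin{lemma}\label{far}
Let $\alpha<1$, $\omega>0$ and $Q=n^{2\alpha-1+\omega}$, and let $\eps$ be sufficiently small in terms of $\alpha,\omega$. For $u\in[0.9u_0,u_0]$ let $V$ count the supports $T$ with $X_T>u$ and $k_0<\#(T\setminus S)<s$. There is an event $\mathcal G$ such that
$$\Prob_u(\mathcal G)\to1\qquad\text{and}\qquad\E_u[V\mathbf 1_{\mathcal G}]\le\mu(u)\big(e^Q-1+o(1)\big).$$
\end{lemma}

\begin{proof}
Let $A\subset S$ have $j$ elements, $0<j<s$, and put $q=j/s$, $k=s-j$. Then $y_A=qy_S+\sqrt{q(1-q)}\,g$, where $g\sim\mathcal N(0,\Id/d)$ is independent of $y_S$. Hence
$$\|y_A\|^2-q(1+\sigma qu)=\sigma q^2(X_S-u)+2q\sqrt{q(1-q)}\,y_S\cdot g+q(1-q)(\|g\|^2-1).$$
By Lemma~\ref{tail}, $X_S-u\le\ln\ell/(Mu_0)$ w.h.p.\ under $\Prob_u$. Apply \eqref{tails} to each $A$ with
$$t_j=\ln\binom sj+\min(j,k)\ln\ell ,$$
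which is at most $d$ since $d\ge s\ell$. The total failure probability is at most $4\sum_j\ell^{-\min(j,k)}\to0$. By \eqref{scale}, we obtain an event $\mathcal G$, determined by the columns in $S$, on which
$$U_A\le C\ln\ell+Cq\sqrt{k\ell t_j}\qquad\text{for all such }A .$$

Let $\pi_j$ be the fraction of supports $T$ with $\#(T\cap S)=j$. Condition on the columns in $S$ and apply Lemma~\ref{cond} with $A=T\cap S$. These supports contribute at most $\mu(u)E_j$ to $\E_u[V\mathbf 1_{\mathcal G}]$, where
$$E_j=C\,\frac sk\,\pi_j\exp\Big(MJ(qu)+C\ln\ell+Cq\sqrt{k\ell t_j}\Big).$$
We split the range of $j$ using a small constant $\eta\in(0,1/2)$.

Suppose $j\le\eta s$. Then $\pi_j\le\binom sj(s/n)^j\le(s^2/n)^j/j!$. Also $t_j\le Cj\ell$ and $MJ(qu)\le Cq^2s\ell\le C\eta j\ell$. Therefore
$$E_j\le\frac1{j!}\Big(\frac{s^2}n\,e^{C\sqrt\eta\,\ell}\Big)^j\le\frac{Q^j}{j!}$$
once $\eta$ is small enough. These terms sum to at most $e^Q-1$.

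Suppose $j>\eta s$ and $k>k_0$. Then $\ln(es/k)\le C\eps\ell$ and $t_j\le C\eps k\ell$. Since $n/s\le e^\ell$,
$$\pi_j\le\binom sk\binom nk e^{-s\ell}\le\Big(\frac{es}k\Big)^{2k}e^{-j\ell}.$$
Since $J''\ge c$, $J(0)=0$ and $u\le u_0$,
$$MJ(qu)\le qMJ(u)-cq(1-q)Mu^2\le j\ell-c\eta k\ell .$$
Thus $E_j\le\exp\big(-(c\eta-C\sqrt\eps)k\ell\big)$. For small $\eps$ these terms sum to $o(1)$.
\end{proof}

To treat the supports close to $S$, we represent the columns as
\begin{equation}\label{rep}
\phi_i=h_i-\bar h+y_S/\sqrt s\quad(i\in S),\qquad \phi_i=h_i\quad(i\notin S).
\end{equation}
Here the $h_i\sim\mathcal N(0,\Id/d)$ are independent of each other and of $y_S$, and $\bar h=s^{-1}\sum_{i\in S}h_i$. This is valid under both $\Prob$ and $\Prob_u$. With $v=y_S/\|y_S\|$ put
$$\xi_i=-\sigma\sqrt d\;h_i\cdot v\quad(i\in S),\qquad \xi_i=\sigma\sqrt d\;h_i\cdot v\quad(i\notin S).$$
These are independent standard Gaussian variables, independent of $y_S$. Finally let
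$$D(x)=x\sqrt{\frac d{s(1+\sigma x)}},\qquad\text{so that}\quad
D(u_0)^2=2\ell\,\frac{u_0J'(u_0)}{J(u_0)}\sim2\kappa\ell .$$
The next lemma says that $\xi_i$ is the gain from removing or adding column $i$, and $D$ is the price of one exchange.

\begin{lemma}\label{near}
Condition on $y_S$, with $X_S=x\in[0.9u_0,1.1u_0]$, and let $1\le k\le k_0$. With probability at least $1-n^{-k}$, every support $T$ at distance $k$ from $S$ satisfies
$$X_T-X_S=\frac{2x}{sD(x)}\Big(\sum_{i\in S\triangle T}\xi_i-kD(x)+e_T\Big),\qquad |e_T|\le kn^{-\eps/3}.$$
\end{lemma}

\begin{proof}
Put $q=1-k/s$. By \eqref{rep},
$$y_T-qy_S=\frac1{\sqrt s}\Big(\sum_{i\in T\setminus S}h_i-\sum_{i\in S\setminus T}h_i+k\bar h\Big)=:\sqrt{1-q^2}\,g,$$
where $g\sim\mathcal N(0,\Id/d)$. Let $\bar\xi=s^{-1}\sum_{i\in S}\xi_i$ and $w=2x/(sD(x))=2\|y_S\|/\sqrt{sd}$. Expanding $\|y_T\|^2$ gives
$$\frac{X_T-X_S}w=q\Big(\sum_{i\in S\triangle T}\xi_i-k\bar\xi\Big)-\frac{1+q}2\,kD(x)+\sigma\frac{1-q^2}w(\|g\|^2-1).$$
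There are at most $n^{2k}$ supports $T$. Use \eqref{tails} with $t=4k\ln n\le d$. Outside an event of probability $6n^{-2k}\le n^{-k}$, all of them satisfy
$$\Big|\sum_{i\in S\triangle T}\xi_i\Big|\le Ck\sqrt{\ln n},\qquad
|\bar\xi|\le C\sqrt{\frac{k\ln n}s},\qquad
\big|\|g\|^2-1\big|\le C\sqrt{\frac{k\ln n}d}.$$
As $D(x)\le C\sqrt{\ln n}$, it follows that $|e_T|\le Ck\sqrt{k\ln n/s}\le kn^{-\eps/3}$.
\end{proof}

The probability that no exchange pays is therefore approximated by
$$\vartheta_n=\Prob\big(\Xi<D(u_0)\big),\qquad\text{where}\quad \Xi=\max_{i\le s}\xi_i+\max_{s<i\le n}\xi_i .$$
We have $\Xi/\sqrt{2\ln n}\to\sqrt\alpha+1$ in probability, while $D(u_0)/\sqrt{2\ln n}\to\sqrt{\kappa(1-\alpha)}$. Comparing the two limits gives
\begin{equation}\label{theta}
\vartheta_n\to1\quad\text{if }\alpha<\alpha_*,\qquad\vartheta_n\to0\quad\text{if }\alpha>\alpha_* .
\end{equation}

We can now state the main theorem.

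\begin{theorem}\label{main}
Assume \eqref{regime}. Fix $\nu>0$ and choose $u$ with $\mu(u)=\nu$, so that $F(u)\to e^{-\nu}$. Then
\begin{equation}\label{law}
\Prob(\Delta_s^\sigma\le u)=e^{-\nu\vartheta_n}+o(1).
\end{equation}
In particular, with $\alpha_*$ as in \eqref{crit},
$$\sup_{x\in\R}\big|\Prob(\Delta_s^\sigma\le x)-F(x)\big|\longrightarrow
\begin{cases}0&\text{if }\alpha<\alpha_*,\\ 1&\text{if }\alpha>\alpha_*.\end{cases}$$
\end{theorem}

\begin{proof}
If $\alpha>0$, take $\eps<\alpha$. If $\alpha<1/2$, fix $\omega\in(0,1-2\alpha)$ and also take $\eps$ small enough for Lemma~\ref{far}. Call a support $T$ a \emph{peak} if $X_T>X_{T'}$ for every other support $T'$ within distance $k_0$. Let $W$ count the peaks with $X_T>u$. The maximizer is almost surely unique, so $\Prob(\Delta\le u)=\Prob(W=0)$.

By Lemma~\ref{tail} and \eqref{scale}, $1-(\ln N)^{-1/2}\le u/u_0\le1$. By the same lemma, $|X_S/u_0-1|\le(\ln N)^{-1/2}$ w.h.p.\ under $\Prob_u$, and then
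\begin{equation}\label{Dclose}
|D(X_S)-D(u_0)|\le C\sqrt{\ell/\ln N}=Cs^{-1/2}.
\end{equation}

\emph{Step 1. Under $\Prob_u$, the events $\{S\text{ is a peak}\}$ and $\mathcal E=\{\Xi<D(u_0)\}$ differ by probability $o(1)$.}

If $\alpha=0$, then $k_0<1$, every support is a peak, and $\vartheta_n\to1$. Let $\alpha>0$. By Lemma~\ref{near} and \eqref{Dclose}, outside an event of probability $o(1)$, the support $S$ is a peak if $\Xi<D(u_0)-2n^{-\eps/3}$, and a single exchange improves it if $\Xi>D(u_0)+2n^{-\eps/3}$.

The remaining range of $\Xi$ has probability $o(1)$, because a maximum of $n'\le n$ independent standard Gaussian variables has density at most $C\sqrt{\ln n}$. Indeed, let $\varphi$ and $\Psi$ be the Gaussian density and upper tail. The density in question is $n'\varphi(1-\Psi)^{n'-1}$. It is at most $\varphi(x)/\Psi(x)\le1+\max(x,0)$ everywhere, and at most $1$ for $x\ge\sqrt{2\ln n}$.

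Step 1 gives $\E W=\nu\vartheta_n+o(1)$. For $\alpha\ge1/2$ this tends to $0$ by \eqref{third} and \eqref{theta}, which proves \eqref{law}. Assume from now on that $\alpha<1/2$.

\emph{Step 2. With $H=(\phi_i)_{i\notin S}$, we have $\Prob_u(\mathcal E\mid H)-\vartheta_n\to0$ in $L^2$.}

This is clear if $\alpha=0$, so let $\alpha>0$. The direction $v$ is uniform on the sphere, and $v$, $H$, $\max_{i\le s}\xi_i$ are independent. Take independent copies of the first and third of these, keep $H$, and define $\xi_i'$ for $i>s$ and the event $\mathcal E'$ from the copies. The second moment of $\Prob_u(\mathcal E\mid H)$ is the probability of $\mathcal E\cap\mathcal E'$.

Let $\rho=v\cdot v'$. Given $v,v'$, we can write $\xi_i'=\rho\xi_i+\sqrt{1-\rho^2}\,\xi_i''$, where the $\xi_i''$ are standard Gaussian, independent of each other and of the $\xi_i$. Since $\E\rho^2=1/d\le1/s$, w.h.p.\ $\max_{i>s}|\xi_i'-\xi_i''|\le s^{-1/3}$. By the density bound, replacing $\xi_i'$ with $\xi_i''$ changes the probability by $o(1)$. The two events then become independent. So the second moment is $\vartheta_n^2+o(1)$, while the mean is $\vartheta_n$.

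\emph{Step 3. The Poisson limit.}

Define $W'$ like $W$, but for the submatrix $H$. Under $\Prob$, the two counts can differ only if some $T$ with $X_T>u$ meets $S$. Hence $\Prob(W\ne W')\le\nu s^2/n\to0$.

Under $\Prob_u$ we have $V=0$ w.h.p.\ by Lemma~\ref{far}. We claim that $W=1+W'$ whenever $V=0$ and $S$ is a peak. Two peaks cannot lie within distance $k_0$, so every other support counted by $W$ is disjoint from $S$ and is counted by $W'$. Conversely, suppose $T$ is counted by $W'$ but not by $W$. Then some $T'$ within distance $k_0$ of $T$ meets $S$ and has $X_{T'}\ge X_T>u$. Its distance from $S$ lies in $[s-k_0,s-1]$, contradicting $V=0$.

Let $G(z)=\E z^W$. By symmetry, the claim and Steps 1 and 2, uniformly in $z\in[0,1]$,
$$G'(z)=\nu\,\E_u\big[\mathbf 1_{\{S\text{ is a peak}\}}z^{W-1}\big]
=\nu\,\E_u\big[\mathbf 1_{\mathcal E}z^{W'}\big]+o(1)=\nu\vartheta_nG(z)+o(1).$$
Since $G(1)=1$, integration gives $G(0)=e^{-\nu\vartheta_n}+o(1)$, which is \eqref{law}. As $\nu$ is arbitrary, the last assertion follows from \eqref{theta} and the monotonicity of distribution functions.
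\end{proof}

With slightly more rows the transition can be located exactly.

\begin{corollary}\label{window}
Suppose that $s\le n/2$ and $m/(s\ln^3n)\to\infty$. If $s^9/(n\ln^4n)\to r\in[0,\infty]$, then
$$\vartheta_n\longrightarrow\int_0^\infty\exp\Big(-w-\frac{27\sqrt r}{16\pi^2e^{3/2}\,w^3}\Big)\,dw .$$
Consequently $\sup_x|\Prob(\Delta_s^\sigma\le x)-F(x)|\to0$ if and only if $s=o(n^{1/9}\ln^{4/9}n)$.
\end{corollary}

\begin{proof}
Passing to subsequences, we may assume that $r$ and $\alpha$ exist. Here $\tau=0$, so by \eqref{theta} only $\alpha=1/9$ needs an argument. Then $\ell=\ln(en/s)+o(1)\sim\frac89\ln n$. Also $u_0\ell\to0$, so $D(u_0)^2=4\ell(1+O(u_0))=4\ell+o(1)$. Put $a=D(u_0)/4$. By Mills' ratio,
$$A:=s\Psi(a)\sim s\sqrt{\frac2{\pi\ell}}\,e^{-\ell/8},\qquad
B:=(n-s)\Psi(3a)\sim\frac A{3e},\qquad
A^3B\to\frac{27\sqrt r}{16\pi^2e^{3/2}} .$$
The bounds $1-A-B\le\vartheta_n\le e^{-A}+e^{-B}$ settle $r=0$ and $r=\infty$. Otherwise $A$ and $B$ have positive finite limits, and for fixed $t$,
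$$\Prob\Big(\max_{i\le s}\xi_i\le a+\frac ta\Big)=e^{-Ae^{-t}}+o(1),\qquad
\Prob\Big(\max_{i>s}\xi_i\le 3a-\frac ta\Big)=e^{-Be^{3t}}+o(1).$$
The two maxima are independent, so the substitution $w=Ae^{-t}$ gives the integral. It equals $1$ only for $r=0$, and \eqref{law} gives the last claim.
\end{proof}

Under the law $F$, the shortfall $(1-\Delta/u_0)\ln N$ would be of order $\ln\ln N$, with fluctuations of order $1$. Above the transition it is in fact a power of $n$.

\begin{theorem}\label{shift}
Assume \eqref{regime} with $\alpha<1$, and put
$$\gamma=\max\Big(0,\frac{\alpha-\alpha_*}{1-\alpha_*}\Big).$$
Then $(1-\Delta_s^\sigma/u_0)\ln N=n^{\gamma+o(1)}$ w.h.p. In particular, if $\tau=0$ and $1/9<\alpha<1$, then w.h.p.
$$\Delta_s^\sigma=u_0\Big(1-(s/n)^{1/8+o(1)}\Big).$$
\end{theorem}

\begin{proof}
By \eqref{scale} we may measure levels by $\Lambda$. The level with $\Lambda(u)=1$ has $\mu(u)\to0$, so w.h.p.\ $\Delta$ is below it. The level with $\Lambda(u)=\ln\ln N$ has $\mu(u)\to\infty$. If $\alpha<\alpha_*$, then w.h.p.\ $\Delta$ is above this level by Theorem~\ref{main}, and we are done.

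Let $\alpha\ge\alpha_*$, and put
$$\chi=\frac{(\kappa-1)^2}{4\kappa}=\frac{\alpha_*}{1-\alpha_*},\qquad a=\sqrt{2\chi\ell},\qquad b=\sqrt{2(\chi+1)\ell}.$$
Then $\gamma=\alpha-\chi(1-\alpha)<\alpha$ and $a+b=\sqrt{2\kappa\ell}\sim D(u_0)$. Both $s\Psi(a)$ and $(n-s)\Psi(b)$ equal $n^{\gamma+o(1)}$. Fix a small $\omega>0$ with $\gamma+3\omega<\alpha$. Choose $\eta>0$ so that these two numbers stay in $[n^{\gamma-\omega/2},n^{\gamma+\omega/2}]$ when $a$ and $b$ are multiplied by $1\pm\eta$. Take $\eps<\omega$ small enough for Lemma~\ref{far}.

\emph{Upper bound on $\Delta$.} The case $\gamma=0$ was settled above, so assume $\omega<\gamma$. Let $K=\lceil n^{\gamma-\omega}\rceil\le k_0$ and choose $u$ with $\Lambda(u)=K$. Then $u\sim u_0$ and $\mu(u)\le e^K$.

By the binomial Chernoff bound, except with probability $2\exp(-n^{\gamma-\omega/2}/8)$, there are $K$ indices in $S$ with $\xi_i>(1+\eta)a$ and $K$ indices outside $S$ with $\xi_i>(1+\eta)b$. If $X_S\in(u,u_0]$, Lemma~\ref{near} shows that exchanging them gives $X_T>X_S$, except with probability $n^{-K}$. A union bound over the possible maximizers yields
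$$\Prob(\Delta>u)\le\mu(u_0)+e^K\Big(n^{-K}+2\exp(-n^{\gamma-\omega/2}/8)\Big)\to0 .$$

\emph{Lower bound on $\Delta$.} Now choose $u$ with $\Lambda(u)=n^{\gamma+3\omega}$. Then $u\sim u_0$ and $\ln\mu(u)\sim n^{\gamma+3\omega}$. Let $Y$ count all supports with $X_T>u$. Under $\Prob_u$ the following hold w.h.p.:
\begin{itemize}
\item $X_S-u\le u_0/s$, and $\xi_i\le2\sqrt{\ln n}$ for all $i$;
\item at most $n^{\gamma+\omega}$ indices have $\xi_i>(1-\eta)a$ with $i\in S$, or $\xi_i>(1-\eta)b$ with $i\notin S$;
\item the conclusion of Lemma~\ref{near} holds for all $k\le k_0$.
\end{itemize}
Let $\mathcal G'$ be the intersection of these events with the event $\mathcal G$ of Lemma~\ref{far}. On $\mathcal G'$, a support $T$ at distance $k\in(n^{\gamma+2\omega},k_0]$ from $S$ satisfies
$$\sum_{i\in S\triangle T}\xi_i\le k(1-\eta)(a+b)+2n^{\gamma+\omega}\sqrt{\ln n},$$
and hence $X_T\le X_S-\eta kX_S/s<u$. The number of supports at distance at most $n^{\gamma+2\omega}$ is at most $\exp(3n^{\gamma+2\omega}\ln n)=o(\mu(u))$. Supports disjoint from $S$ contribute at most $\mu(u)$ to $\E_uY$. Together with Lemma~\ref{far}, this gives
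$$\E_u[Y\mathbf 1_{\mathcal G'}]\le\mu(u)(e^Q+o(1)).$$
By symmetry and the Cauchy--Schwarz inequality,
\begin{equation}\label{second}
\Prob(\Delta>u)=\mu(u)\,\E_u\frac1Y\ge\frac{\mu(u)\,\Prob_u(\mathcal G')^2}{\E_u[Y\mathbf 1_{\mathcal G'}]}\ge(1-o(1))e^{-Q}.
\end{equation}
If $\alpha<1/2$ and $\omega<1-2\alpha$, the right side tends to $1$.

If $\alpha\ge1/2$, then $Q\to\infty$. The variable $Z=\max_T\sigma\|y_T\|=\sigma\sqrt{1+\sigma\Delta}$ is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. So each of its tails about the mean is at most $e^{-dt^2/2}$. By \eqref{second}, $\E Z\ge\sigma\sqrt{1+\sigma u}-2\sqrt{Q/d}$, and therefore $\Delta\ge u-C\sqrt{Q/d}$ w.h.p. Lowering the level by this amount increases $\Lambda$ by at most
$$C\sqrt{Q\ln N}=n^{(3\alpha-1+\omega)/2+o(1)}\le n^{\gamma+\omega}.$$
The last inequality holds because $\chi<1/2$ by \eqref{third}. As $\omega$ is arbitrarily small, the theorem follows.
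\end{proof}

There is no upper bound on $m$ in these results. For fixed $n$ and $m\to\infty$, the variables $\sqrt M(\Ray(\mathbf 1_S)-1)$ converge jointly in law to $(s\sqrt2)^{-1}\sum_{i,j\in S}w_{ij}$, where $(w_{ij})$ is a GOE matrix with off-diagonal variance $1$. Letting $m$ grow fast enough transfers Corollary~\ref{window} and Theorem~\ref{shift} to the largest average of an $s\times s$ principal submatrix of a GOE matrix. In particular, that maximum asymptotically has the law of a maximum of $N$ independent copies exactly when $s=o(n^{1/9}\ln^{4/9}n)$.

\section{Comparison with the restricted isometry constants}

The experiment in \cite{BB}, with $n=8$ and $s=5$, shows different distributions for RIVs and RICs. We prove that the distributions separate completely when $s\to\infty$, although the ratio of the two variables tends to $1$.

\begin{corollary}
Assume \eqref{regime} with $\alpha<1$ and $s\to\infty$. Then w.h.p.
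$$\frac c{\ln n}\le\frac{\delta_s^\sigma}{\Delta_s^\sigma}-1\le\frac{C\ln\ln n}{\ln n}.$$
Moreover $F(\delta_s^\sigma)\to1$ in probability, so \eqref{iid} is not the limit law of the RIC.
\end{corollary}

\begin{proof}
We first use the covering argument of \cite[Lemma 4.1]{BB}. The unit sphere on each support has a $(1/\ell)$-covering with at most $(1+2\ell)^{4s}$ points. By Lemma~\ref{tail} and \eqref{scale}, w.h.p.\ all these points satisfy $\sigma(\Ray-1)\le u_0(1+C\ln\ell/\ell)$, for both signs. Moving to the nearest covering point changes $\Ray$ by at most $2\delta_s/\ell$. The values of $u_0$ for the two signs are comparable, so
\begin{equation}\label{ric}
\delta_s\le Cu_0,\qquad\delta_s^\sigma\le u_0(1+C\ln\ell/\ell).
\end{equation}
Fix a small $\eta>0$ and choose $u$ with $\mu(u)=e^{\eta s}$. Lemma~\ref{tail} gives $u\ge u_0(1-C\ln\ell/\ell)$. We have $u<\Delta\le u_0$ w.h.p., by Theorem~\ref{main} if $\alpha<\alpha_*$ and by Theorem~\ref{shift} otherwise. With \eqref{ric} this proves the upper bound.

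For a support $S$ let $z_S\in\R^S$ be the projection of $(\phi_i\cdot y_S)_{i\in S}$ onto the orthogonal complement of the constant vectors. By \eqref{rep},
$$d\,\|z_S\|^2/\|y_S\|^2=\sum_{i\in S}(\xi_i-\bar\xi)^2$$
is a $\chi^2_{s-1}$ variable independent of $y_S$. It is below $s/4$ with probability at most $e^{-cs}$. For small $\eta$, w.h.p.\ this happens for no support with $X_S>u$. So the maximizing support $S$ has $\|z_S\|^2\ge cs/d$.

For this support put $x=\mathbf 1_S/\sqrt s$ and
$$P=\delta_s^\sigma\,\Id-\sigma\big((\phi_i\cdot\phi_j)_{i,j\in S}-\Id\big).$$
This real matrix is positive semidefinite with norm at most $2\delta_s$. The component of $Px$ orthogonal to $x$ is $-\sigma z_S$. Hence
$$\|z_S\|^2\le\|Px\|^2\le2\delta_s\,x^TPx=2\delta_s(\delta_s^\sigma-\Delta).$$
By \eqref{ric} and \eqref{scale}, $\delta_s^\sigma-\Delta\ge cs/(du_0)\ge cu_0/\ell$, which is the lower bound.

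Finally, Lemma~\ref{tail} gives $\mu(\delta_s^\sigma)\le e^{\eta s-cs}$ w.h.p., with $c$ independent of $\eta$. Taking $\eta<c$ shows that $F(\delta_s^\sigma)\to1$.
\end{proof}

\section{Conclusion}

For indicator test vectors, the dependence between Rayleigh quotients pointed out in \cite{BB} has no effect on the limit law of the RIVs up to an explicit power of $n$. Beyond that power it moves them by polynomially many predicted standard deviations. For growing $s$ and $\alpha<1$, the RIVs give the leading term of the RICs, but the i.i.d.\ formula does not give the distribution of the RICs.

Two questions remain open. Above the transition we have found only the order of the displacement, and not the limit law after recentring. We have also not treated test vectors whose signs or quaternion phases vary with the support. Such a choice can destroy the correlation between neighbouring supports, and it may extend the validity of \eqref{iid}.

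\end{document}
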